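# Transport of Information without Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Malamud, Cieslak and Schrimpf (2021) state that every smooth Bayesian persuasion problem with actions in $\mathbb R^M$ and a prior density on $\mathbb R^L$ has an optimal policy that does not randomize. This fails even for polynomial preferences. We prove that it holds for all real analytic preferences on a connected state space when $M=1$ and $L\ge2$. For $L\ge 2M$ we prove more, under a countable twist condition: every optimal design can be replaced by a deterministic policy with the same distribution of actions and the same conditional payoffs. We also:

1. Show that analyticity, the twist condition and a restriction on $L$ are each indispensable.
2. Prove that, for $C^2$ preferences and a compactly supported prior, the best partition into $K$ cells loses $O(K^{-2/M})$, a sharp rate.
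3. Prove that, in non-degenerate $C^2$ problems, the distribution of optimal actions has no fractal part.

## 1 Introduction

In the persuasion model of Kamenica and Gentzkow (2011), the sender commits to a random signal about the state. It is natural to ask whether randomness is still needed when the state has a density. The main theorem of Malamud, Cieslak and Schrimpf (2021, Theorem 14; henceforth MCS), repeated in Malamud and Schrimpf (2021), says that it is not. It asserts that some optimal design is a map from states to actions, and that this map minimizes an endogenous transport cost.

The transport conditions are correct, but the existence claim is false. Its proof extracts a norm-convergent subsequence from a sequence that is only known to be bounded. Example 10 below satisfies the assumptions of MCS and has no deterministic optimum.

Our main result, Theorem 6, proves a stronger conclusion for a large class of non-linear problems. Suppose that preferences are real analytic, that $L\ge2M$, and that an explicit map built from the preferences is countable-to-one. Then *every* optimal design has an exact deterministic counterpart. With a scalar action, the last hypothesis is not needed for existence: every analytic problem on a connected state space of dimension at least two has a deterministic solution (Corollary 7). We assume no genericity, and no regularity of the prior density.

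Two further results need only $C^2$ preferences. Theorem 4 gives the sharp rate at which finite partitions approach the optimal value. Theorem 8 carries the dimension theory of MCS beyond moment persuasion.

Most earlier work on deterministic signals concerns payoffs that depend on posterior means. The one-dimensional case is covered by Kleiner, Moldovanu and Strack (2021) and Arieli et al. (2023), and quadratic objectives by Kramkov and Xu (2022) and Kramkov and Sîrbu (2023). Dworczak and Kolotilin (2024), Kleiner et al. (2024) and Wang (2026) study convex partitions in higher dimensions. Zeng (2023) gives sufficient conditions for derandomizing persuasion mechanisms. Kolotilin, Corrao and Wolitzky (2023) treat non-linear preferences with $L=M=1$, and already observe that an atomless prior need not remove randomization there. Aybas and Turkel (2019) bound the loss from coarse signals with finitely many states.

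The main difficulty is that a deterministic policy must satisfy a continuum of obedience constraints. We follow the extreme point method of Lindenstrauss (1966). We first use Minty's change of variables, as in McCann, Pass and Warren (2012), to show that two signals tied on a set of positive measure generate two analytic foliations. We then prove a Lyapunov-type theorem for two curved foliations with vector weights (Lemma 15). Unweighted results of this kind, for product structures and linear projections, are in Sudakov (1979) and Gutmann et al. (1991). Our proof uses Fredholm theory and the smoothing effect of iterated flows, an idea familiar from Christ et al. (1999).

We do not settle the range $M<L<2M$ in general, nor whether the twist condition is needed for $M=2,3$.

## 2 The Model

The state $\omega$ lies in an open set $\Omega\subset\mathbb R^L$. Its prior $\mu$ is absolutely continuous with respect to Lebesgue measure.

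### 2.1 Receivers

The receivers choose an action profile $a\in\mathbb R^M$, and their marginal utilities form a vector $G(a,\omega)\in\mathbb R^M$. The sender's utility is $W(a,\omega)$. We use the monotonicity assumption of MCS throughout, with a slightly different integrability condition.

**Assumption 1.** $W$ and $G$ are $C^2$ on $\mathbb R^M\times\Omega$. For some $\varepsilon>0$, we have $\|D_aG\|\le\varepsilon^{-1}$ and $v^\top D_aG\,v\le-\varepsilon|v|^2$ for all $v$. Let $a_*(\omega)$ be the zero of $G(\cdot,\omega)$. There are $\rho\in L^1(\mu)$ and an increasing convex function $f(t)\ge1+t$ such that
$$f(\varepsilon^{-2}|a_*(\omega)|)\le\rho(\omega),\qquad |W|+|D_aW|\le\rho(\omega)+f(|a|).$$

Let $\eta\neq0$ be a finite measure with $\int\rho\,d\eta<\infty$. The induced action $a(\eta)$ and its multiplier $x(\eta)$ are defined by
$$\int G(a(\eta),\omega)\,d\eta=0,\qquad x(\eta)^\top=\int D_aW\,d\eta\,\Big(\int D_aG\,d\eta\Big)^{-1},$$
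with derivatives taken at $a(\eta)$. We call $z(\eta)=(a(\eta),x(\eta))\in\mathbb R^{2M}$ an *attainable pair*.

### 2.2 Optimal Information Design

Merging signals that induce the same action does not change that action. We may therefore identify signals with actions.

**Definition 1.** A *design* is a joint law $\gamma$ of $(a,\omega)$, with $\omega\sim\mu$, whose posteriors $\gamma_a$ satisfy $a(\gamma_a)=a$ almost surely. We write $\nu$ for the law of $a$. A design is *optimal* if it maximizes its value $\int W\,d\gamma$. It is a *policy* if $a$ is almost surely a Borel function of $\omega$.

**Lemma 2.** *An optimal design exists.*

A function $U(a,\omega)$ is called *dominated* if $\sup_{|a|\le N}|U(a,\cdot)|\in L^1(\mu)$ for every $N$. By Assumption 1, $W$, $G$, $D_aW$ and $D_aG$ are dominated. Proofs are in the Appendix.

## 3 The Cost of Information Transport and Finite Partitions

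For $z=(a,x)$, let
$$F(z,\omega)=W(a,\omega)-x^\top G(a,\omega).$$
Given a design, write $z(a)=(a,x(a))=z(\gamma_a)$, and let $Z$ be the closed support of the law of $z(a)$. The transport cost of MCS is $W(a_*(\omega),\omega)-F(z(a),\omega)$. Their necessary conditions take the following form. We include a proof, based on the perturbation argument of Kramkov and Xu (2022) and MCS.

**Proposition 3.** *Under any optimal design, almost surely,*
$$F(z(a),\omega)=\max_{z\in Z}F(z,\omega)\ \ge\ W(a_*(\omega),\omega).\tag{1}$$

MCS show that finite partitions attain the optimal value in the limit (their Lemma 12). Condition (1) also gives the rate.

**Theorem 4 (Finite partitions).** *Suppose that $\mu$ has compact support in $\Omega$. There is a constant $C$ such that, for every $K$, some policy with at most $K$ actions has a value within $CK^{-2/M}$ of the optimum. For each $L\ge M$, the exponent cannot be improved.*

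The reason is that (1) confines the pairs $z(a)$ to an $M$-dimensional subset of $\mathbb R^{2M}$, however large $L$ is.

## 4 Optimal Policies without Randomization

Let $\mathcal Z\subset\mathbb R^{2M}$ be an embedded submanifold of dimension $n$ that contains all attainable pairs. The choice $\mathcal Z=\mathbb R^{2M}$ is always allowed. Define
$$J(z,\omega)=\big(F(z,\omega),\,D_\omega F(z,\omega)\big)\in\mathbb R^{1+L}.$$

**Definition 5.** The *countable twist condition* holds if, for Lebesgue-almost every $\omega$, every level set of $J(\cdot,\omega)$ in $\mathcal Z$ is at most countable.

This is an analog of the generalized twist condition of Moameni (2016). It implies that an optimal design uses countably many actions in each state, but it does not prevent randomization among them.

**Theorem 6 (Exact purification).** *Let $W$, $G$ and $\mathcal Z$ be real analytic, and let the countable twist condition hold. Suppose that $L\ge2M$ or, more generally, that $L\ge n$ and $L>M$. Let $\gamma$ be any optimal design, and let $U(a,\omega)$ be any finite vector of dominated real analytic functions.*

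*Then there is an optimal policy with the same law of $a$, the same multipliers $x(a)$ and the same conditional expectations $E[U\mid a]$ as $\gamma$. It satisfies (1). Moreover, optimal policies are weakly dense in the set of optimal designs.*

By including the receivers' utilities in $U$, we can leave every player's expected payoff unchanged after almost every recommendation.

The hypotheses can be checked on the primitives. For instance, let $\omega=(\theta,v)\in\mathbb R^M\times\mathbb R^{L-M}$ and $G=\theta-a$. Then countable twist holds as soon as $a\mapsto D_vW(a,\omega)$ is countable-to-one. As another instance, let $G=g(\omega)-a$ and $W=W_0(a)+W_1(a_1,\omega)$. Then $x_j=-\partial_jW_0(a)$ for $j\ge2$. We may take $n=M+1$, and the dimension requirement becomes $L>M$.

With a scalar action, countable twist can fail only when all designs have the same value. This gives the following result.

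**Corollary 7 (Scalar actions).** *Let $M=1$ and $L\ge2$, let $\Omega$ be connected, and let $W$ and $G$ be real analytic. Then an optimal policy exists. Unless all designs have the same value, all conclusions of Theorem 6 hold.*

## 5 Dimension beyond Moment Persuasion

Moment persuasion is the case $G=g(\omega)-a$, $W=W(a)$. There, MCS bound the Hausdorff dimension of the support of $\nu$ (their Theorem 26), and Malamud and Schrimpf (2021) study its geometry further. MCS raise the possibility of fractal behavior, and ask what replaces $D_{aa}W$ in the general model. The next theorem describes the measure $\nu$ itself. Analyticity is not assumed.

**Theorem 8 (Integer dimension).** *Let $D_{aa}W$ and $D_{aa}G$ be dominated, and let $\mathcal Z$ be $C^1$. Suppose that $J(\cdot,\omega)$ is an immersion of $\mathcal Z$ for almost every $\omega$. Then every optimal design is a countable sum of measures, under each of which*
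$$a=\alpha(u(\omega)),\qquad x(a)=\chi(u(\omega))\qquad\text{almost everywhere.}$$
*Here $u$ is a $C^1$ submersion from an open subset of $\Omega$ to some $\mathbb R^k$, $\alpha$ is a $C^1$ embedding, and $\chi$ is $C^1$. Almost everywhere, each non-zero $(\dot a,\dot x)$ in the range of $D(\alpha,\chi)$ satisfies*
$$2\,\dot x^\top E[D_aG\mid a]\,\dot a-\dot a^\top E[D_{aa}F\mid a]\,\dot a>0.\tag{2}$$
*Consequently:*

- *$\nu=\nu_0+\dots+\nu_M$, where $\nu_k$ has a density with respect to Hausdorff measure $\mathcal H^k$ on a countable union of $k$-dimensional $C^1$ manifolds;*
- *for $\nu_k$-almost every $a$, the posterior has a density with respect to $\mathcal H^{L-k}$ on a countable union of $(L-k)$-dimensional $C^1$ manifolds.*

In moment persuasion, take $\mathcal Z$ to be the graph of $-D_aW$. The hypothesis holds when $D_{aa}W$ is invertible and $Dg$ has rank $M$ almost everywhere. Then (2) says that $D_{aa}W$ is positive definite on the tangent spaces of the action manifolds. In this special case, the statement about posteriors is close to the disintegration theorem of Caravenna and Daneri (2010).

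## 6 Examples

The first example illustrates purification. The others test the hypotheses of Theorem 6 one at a time.

**Example 9.** Let $\omega$ be standard normal in $\mathbb R^2$, $G=\omega_1-a$ and $W=-(2a-\omega_1)^2(2a-\omega_2)^2$. Recommending $\omega_1/2$ or $\omega_2/2$ by a fair coin is a design of value zero, so it is optimal. Neither recommendation rule is obedient on its own. An equivalent policy recommends $\omega_1/2$ when $|\omega_1|$ and $|\omega_2|$ lie on the same side of their median, and $\omega_2/2$ otherwise.

**Example 10 (Dimension matters).** Let $L=M=1$, let $\omega$ be standard normal, and set
$$G=\omega-a,\qquad W=-(4a^2-\omega^2)^2.$$
Recommend $\omega/2$ with probability $3/4$ and $-\omega/2$ otherwise. Then $E[\omega\mid a]=\frac34(2a)-\frac14(2a)=a$, so the optimal value is zero.

A policy of value zero would have $|a(\omega)|=|\omega|/2$, so the action would reveal the pair $\{\omega,-\omega\}$. Where $a(\omega)=a(-\omega)$, the posterior mean is $0$. Elsewhere it is $\omega$. Neither equals $a(\omega)$ for $\omega\ne0$, so no policy is optimal. Countable twist holds here, by the proof of Corollary 7.

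The remaining examples use a variant of the Nikodym set. For $\xi\in\mathbb R^d$, let $P_\xi(t)=\sum_{j=1}^d\xi_jt^{j-1}$.

**Lemma 11.** *There are a continuous function $T$ on $I=[0,1]^d$ and a Borel set $I_0\subset I$ of full measure such that, for all distinct $\xi,\xi'\in I_0$,*
$$T(\xi)\ne T(\xi')\qquad\text{and}\qquad P_\xi(T(\xi))\ne P_{\xi'}(T(\xi)).$$

**Example 12 (Analyticity matters).** Let $M=1$ and $\Omega=\mathbb R^L$, with any $L$. Let $G=\omega_1-a$, and let $\mu$ be uniform on the two cubes $\pm[1,2]^L$. By Lemma 11, there is an even continuous function $\tau$ on these cubes, with values in $[1/4,1/2]$, that determines $\{\omega,-\omega\}$ outside a null set.

Choose a $C^\infty$ function $W\le0$, bounded together with its gradient, whose zero set is the compact set $\{|a|=\tau(\omega)\}$. Recommending $a=\pm\tau(\omega)$ with probability $\frac12(1+a/\omega_1)$ is a design of value zero. As in Example 10, a policy of value zero would have $E[\omega_1\mid a]\in\{0,\omega_1\}$, which is impossible.

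**Example 13 (Twist matters).** Let $M=4$, take any $L\ge4$, and write $\omega=(s,\xi)$ with $\xi\in\mathbb R^{L-1}$. Put $v=\xi_1$, $\theta=(\xi_2,\xi_3)$ and $H(\xi)=(T(\xi),P_\xi(T(\xi)))$ for $\xi\in I_0$. Choose a bounded, even Borel map $m:(-1,1)\to\mathbb R^2$ that carries the uniform law to the law of $H(\xi)$ for uniform $\xi$.

Under the prior, $s$ is uniform on $(-2,2)$, and the law of $\xi$ given $s$ depends only on the sign of $s$:

- If $s<0$, then $\xi$ is uniform on $I$.
- If $s>0$, then $v$ is uniform on $(-1,1)$ and $\theta=m(v)+\zeta$. The noise $\zeta$ is independent and uniform on a centered disc, with $E|\zeta|^2=1$. The other coordinates are independent and uniform on $[0,1]$.

Let $\Omega$ be a bounded open box containing the support. For $a=(a_0,a_1,b)\in\mathbb R\times\mathbb R\times\mathbb R^2$ and $r=s-a_0$, define the polynomials
$$G=\big(\kappa r,\ \ (1+r)(v+|\theta|^2)-a_1,\ \ (1+r)\theta-b\big),$$
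$$-W=(r^2-1)^2+(1+r)^2(v+|b|^2+1-a_1)^2+(1-r)^2(P_\xi(b_1)-b_2)^2.$$
Assumption 1 holds when the constant $\kappa$ is large.

The value zero is attainable. Draw $a_0$ and $v'$ uniformly from $(-1,1)$ and $r$ uniformly from $\{\pm1\}$, independently. Set $s=a_0+r$, $b=m(v')$ and $a_1=v'+|b|^2+1$. If $r=1$, draw $\xi$ from the prior conditional on $s>0$ and $v=v'$. If $r=-1$, set $\xi=H^{-1}(b)$. Then $\omega\sim\mu$, $E[G\mid a]=0$ and $W=0$.

Now consider any design of value zero. Then $r=\pm1$, with equal probabilities given $a$. Hence $a$ is independent of $r$, $|a_0|<1$, and $r$ is the sign of $s$.

Conditional on $r=1$, the coordinate $v$ equals $v':=a_1-|b|^2-1$, a function of $a$. Obedience gives $E[\theta\mid a]=b$ and $E|\theta-b|^2=1$. Therefore
$$1=E|\theta-m(v)|^2=1+E|b-m(v)|^2.$$
So $b=m(v')$, and $a$ has the same law as in the design constructed above.

Conditional on $r=-1$, we thus have $b\in H(I_0)$, $\xi\in I_0$ and $P_\xi(b_1)=b_2$. Lemma 11 forces $\xi=H^{-1}(b)$. The state is then a function of $(a_0,b)$, while the sign of $v'$ is a fair coin given $(a_0,b)$. Hence no policy is optimal, however large $L$ is.

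# Appendix

## A Optimality and Finite Partitions: Proofs

**Proof of Lemma 2.** For a probability measure $\eta$, monotonicity gives
$$\varepsilon|a(\eta)|^2\le a(\eta)\cdot\int G(0,\omega)\,d\eta\le\varepsilon^{-1}|a(\eta)|\int|a_*|\,d\eta.$$
By Jensen's inequality, every design satisfies $f(|a|)\le E[\rho\mid a]$. So the designs form a tight family, over which $W$ and $G$ are uniformly integrable. The constraints $\int\phi(a)G\,d\gamma=0$, $\phi\in C_c$, are therefore weakly closed, and the value is weakly continuous. Q.E.D.

**Proof of Proposition 3.** Let $\bar W(\eta)=\int W(a(\eta),\omega)\,d\eta$. Along a segment of measures $\eta_t=\eta+t\sigma$, the implicit function theorem gives
$$\frac{d}{dt}\bar W(\eta_t)=\int F(z(\eta_t),\omega)\,d\sigma.$$
Let $A_N=\{a:\int\rho\,d\gamma_a\le N\}$. Take Borel sets $B\subset A_N$ with $\nu(B)>0$ and $H\subset A_N\times\Omega$. Let $\theta$ be the state marginal of $1_H\gamma$. For $0\le t\le1/2$, the measures
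$$\gamma_a+t\big(1_B(a)\,\theta/\nu(B)-1_H(a,\cdot)\,\gamma_a\big)$$
average to $\mu$ under $\nu$, so they define a feasible signal. For $a\in A_N$, their masses are at least $1/2$ and their $\rho$-integrals are bounded. Their attainable pairs are therefore bounded, and we may differentiate the value at $t=0$. Optimality yields
$$\int_H\int_B\big[F(z(b),\omega)-F(z(a),\omega)\big]\,d\nu(b)\,d\gamma(a,\omega)\le0.$$
Since $B$, $H$ and $N$ are arbitrary, the integrand is non-positive $\nu\otimes\gamma$-almost everywhere. Continuity in $z$ gives the equality in (1).

If the removed mass $t\theta$ is instead fully revealed, the same argument gives $\int_H[W(a_*(\omega),\omega)-F(z(a),\omega)]\,d\gamma\le0$. This proves the inequality. Q.E.D.

**Proof of Theorem 4.** Fix an optimal design. The pairs $z(a)$ are bounded, and so are the matrices $B(a)=E[D_aG\mid a]$ and their inverses. For $z'=z(a)+(\Delta a,\Delta x)$ in a bounded set, Taylor's formula gives, uniformly in $a$,
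$$\int\big[F(z',\omega)-F(z(a),\omega)\big]\,d\gamma_a=-\Delta x^\top B(a)\Delta a+O(|\Delta a|^2).\tag{3}$$
By (1), any two actions outside a $\nu$-null set satisfy $\Delta x^\top B(a)\Delta a\ge-C|\Delta a|^2$.

Split the actions into finitely many classes, on each of which $B$ stays within $\delta_0$ of one of its values $B_0$. Within a class, $\xi=B_0^\top\Delta x+C\Delta a$ satisfies $\xi\cdot\Delta a\ge-\delta_0|\Delta z|^2$. For small $\delta_0$ and some $c>0$, it follows that
$$|\xi+\Delta a|^2\ge|\xi|^2+|\Delta a|^2-2\delta_0|\Delta z|^2\ge c|\Delta z|^2.$$
So the pairs in each class form a bi-Lipschitz copy of a bounded subset of $\mathbb R^M$. Hence all pairs can be divided into at most $K$ Borel groups of diameter at most $\delta=C'K^{-1/M}$.

Merge the signals in each group. Let $\eta$ be a merged posterior and $(a_0,x_0)$ a pair in its group. Since $|\int G(a_0,\omega)\,d\eta|\le\delta/\varepsilon$, we have $|a(\eta)-a_0|\le\delta/\varepsilon^2$. Average (3) over the group with $z'=(a(\eta),x_0)$. By obedience, the left side becomes the change in the sender's payoff, and the right side is $O(\delta^2)$.

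We now have a design that recommends actions $b_1,\dots,b_K$ with probabilities $q_j(\omega)$. Since $\mu$ is atomless, the theorem of Dvoretzky, Wald and Wolfowitz (1951) provides a partition $(\Omega_j)$ with
$$\int_{\Omega_j}(W,G)(b_j,\omega)\,d\mu=\int q_j\,(W,G)(b_j,\omega)\,d\mu\quad\text{for all }j.$$
This is the required policy.

For sharpness, let $\mu$ be uniform on $[0,1]^L$, $G=(\omega_1,\dots,\omega_M)-a$ and $W=-|G|^2$. The optimal value is zero. For small $c$, any $K$ balls of radius $cK^{-1/M}$ cover at most half of $[0,1]^M$. So $K$ actions lose at least $c^2K^{-2/M}/2$. Q.E.D.

## B Exact Purification: Proofs

Fix an optimal design. By (1), $(z(a),\omega)$ lies almost surely in the closed set
$$\Gamma=\{(z,\omega)\in Z\times\Omega:\ F(z,\omega)\ge F(z',\omega)\text{ for all }z'\in Z\}.$$
For large integers $N$, let $p_N(\omega)=\max\{F(z,\omega):z\in Z,\ |z|\le N\}$. These functions are locally semiconvex, so they are all twice differentiable outside one null set. At each remaining state,
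$$J(z,\omega)=(p_N(\omega),Dp_N(\omega))\qquad\text{whenever }(z,\omega)\in\Gamma,\ |z|\le N.\tag{4}$$
In particular, $J(\cdot,\omega)$ is constant on the section $\Gamma_\omega$. This paragraph does not use analyticity.

**Lemma 14.** *Assume the hypotheses of Theorem 6. Let $\mu(E)>0$, and let $z_i=z(a_i):E\to\mathcal Z$, $i=1,2$, be Borel maps with $(z_i(\omega),\omega)\in\Gamma$. Then there is a connected analytic submanifold $S\subset\mathcal Z^2\times\Omega$ with the following properties, where $\lambda$ is the restriction to $S$ of the image of $\mu|_E$ under $(z_1,z_2,\omega)$.*

*(a) $\lambda\ne0$, and $\lambda$ vanishes on every analytic hypersurface of $S$.*

*(b) For $i=1,2$, $S$ has an analytic chart $(u_i,t_i)$, with $t_i$ scalar, such that the conditional law of $t_i$ given $u_i$ is absolutely continuous.*

*(c) On $S$, the coordinate $z_i$ is a function of $u_i$.*

**Proof.** *Step 1: the manifold.* Choose a connected analytic submanifold $S$ of least dimension among those with positive mass. Then (a) holds.

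The zero set of a non-zero analytic function on a connected manifold is covered by countably many analytic hypersurfaces: at each zero, some partial derivative of order at least zero vanishes and has a non-zero gradient. Hence an analytic identity that holds with positive $\lambda$-measure holds everywhere on $S$. Also, any given analytic map has constant rank after we *shrink* $S$, that is, pass to a connected open subset of positive mass. Shrinking preserves (a)–(c).

By (4), $J(z_1,\omega)=J(z_2,\omega)$ on $S$. Shrink so that $\omega$ and $\Theta=(\omega,J(z_1,\omega))$ have constant rank. The image of $\omega$ has positive measure, so $\omega$ is a submersion. Its image is open, and so contains a state at which countable twist holds. Over that state, the fibers of $\Theta$ are countable. Thus $\Theta$ is an immersion.

We now treat $i=1,2$ in turn, writing $z=z_i$. Let $R\subset S$ be the set of full measure where $(z,\omega)\in\Gamma$.

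*Step 2: a monotonicity property.* There are two cases.

- Case I: the differential of $F(\cdot,\omega)$ along $\mathcal Z$ is not identically zero on $S$. Shrink so that it never vanishes, and set $\mathcal Y=\mathcal Z$ and $y=z$.
- Case II: it is identically zero. Set $\mathcal Y=\mathcal Z\times\mathbb R$, extend $F$ by $F((z,q),\omega)=F(z,\omega)-q$, and set $y=(z,0)$ on $S$.

In both cases, $\Psi=(y,\ker D_yF(y,\omega))$ maps $S$ analytically to the bundle of tangent hyperplanes of $\mathcal Y$. Shrink so that $\Psi$ has constant rank, and let $d$ be the dimension of its fibers.

Fix $s_0\in\operatorname{supp}\lambda$, with coordinates $y_0,\omega_0$. Near $y_0$, use coordinates $y=(b,r)$ with $r=F(y_0,\omega_0)-F(y,\omega_0)$. At $(y_0,\omega_0)$ we have $D_bF=0$, $D_rF=-1$ and $D_{yy}F=0$. In these coordinates, $\Psi=(b,r,\beta)$ with $\beta=-D_bF/D_rF$.

Let $s,s'\in R$ tend to $s_0$, and let $\Delta$ denote the value at $s'$ minus the value at $s$. The inequalities $F(y',\omega)\le F(y,\omega)$ and $F(y,\omega')\le F(y',\omega')$ give
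$$\beta\cdot\Delta b-o(|\Delta y|^2)\ \le\ \Delta r\ \le\ \beta'\cdot\Delta b+o(|\Delta y|^2).$$
So $\Delta r=o(|\Delta y|)$ and $\Delta b\cdot\Delta\beta\ge-o(|\Delta y|^2)$. The local image of $\Psi$ is a submanifold. Therefore every limit of $\Delta\Psi/|\Delta\Psi|$ lies in the cone
$$\mathcal K=\{(\dot b,\dot r,\dot\beta)\in\operatorname{im}D\Psi(s_0):\ \dot r=0,\ \dot b\cdot\dot\beta\ge0\}.$$
Let $t\in\mathbb R^d$ be local coordinates along the fibers. Compactness of the unit sphere gives the following fact.

$(*)$ If $P$ is linear and $\ker P\cap\mathcal K=\{0\}$, then $|\Delta\Psi|\le C|P\Delta\Psi|$ on $R$ near $s_0$. In particular, $\omega$ is there a Lipschitz function of $(P\Psi,t)$.

*Step 3: $d\ge1$.* Apply $(*)$ to $P(\dot b,\dot r,\dot\beta)=\dot b+\dot\beta$. Since $\omega$ covers a set of positive measure, $\dim\mathcal Y-1+d\ge L$. In Case I, this gives $d\ge L-n+1\ge1$.

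In Case II, $\Psi$ has the same fibers as $z$. Suppose that $d=0$. Then $z$ is injective near $s_0$ and $\dim S\le n\le L$. So $\omega$ is a local diffeomorphism, and $\lambda$ is absolutely continuous on $S$. Since $z=z(a)$ almost surely, $a$ is injective on a set of positive volume. But off a null set, $a$ locally has constant rank at most $M<L$. This contradicts Fubini's theorem.

*Step 4: absolute continuity.* Let $V_0=\{v\in T_{s_0}S:\dot r=0\}$, and put $\dot\xi=D_{\omega b}F\,\dot b$. At $s_0$ we have $\dot\beta=D_{b\omega}F\,\dot\omega$, so
$$\dot b\cdot\dot\beta=\dot\omega\cdot\dot\xi.$$
Because $\Theta$ is an immersion, $v\mapsto(\dot\omega,\dot\xi)$ is injective on $V_0$. Hence $\dot b\cdot\dot\beta$ is negative definite on $V_-=\{v\in V_0:\dot\omega+\dot\xi=0\}$, which has codimension at most $L$ in $V_0$.

It follows that $D\Psi$ is injective on $V_-$ and that $D\Psi(V_-)\cap\mathcal K=\{0\}$. Since $\ker D\Psi\subset V_0$, the space $D\Psi(V_-)$ has codimension at most $L-d$ in $D\Psi(V_0)\supset\mathcal K$. So $(*)$ holds for some $P$ with values in $\mathbb R^{L-d}$.

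Lipschitz maps from subsets of $\mathbb R^L$ to $\mathbb R^L$ send null sets to null sets, and $\omega$ has a density. Therefore, after shrinking, $(P\Psi,t)$ has a density on $\mathbb R^L$. On $R$, the maps $P\Psi$ and $\Psi$ determine each other. Let $t_i$ be the last coordinate of $t$. Let $u_i$ consist of the other coordinates of $t$ and coordinates on the image of $\Psi$. Then (b) and (c) hold. Q.E.D.

**Lemma 15 (Two foliations).** *Let $\lambda$ be a finite measure on a connected analytic manifold $S$, satisfying (a) and (b). Let $w$ be a finite vector of analytic functions on $S$. Then there is a non-zero, compactly supported $h\in L^\infty(\lambda)$ such that*
$$\int h\,\phi(u_i)\,w\,d\lambda=0\qquad\text{for }i=1,2\text{ and all bounded Borel }\phi.\tag{5}$$

**Proof.** *Step 1: localization.* We may assume that one component of $w$ is $1$. Let $X_i=\partial/\partial t_i$. Let $e$ be the maximal dimension of the span of $X_1$, $X_2$ and their iterated Lie brackets. Let $r_i$ be the maximal rank of the family $(X_i^lw)_{l\ge0}$. By (a), all three maxima are attained throughout a neighborhood of some $s_0\in\operatorname{supp}\lambda$.

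By Frobenius' theorem, a chart around $s_0$ is foliated by $e$-dimensional *plaques* tangent to both fields. We give each plaque its coordinate volume. Choose product neighborhoods $V_i$ of $s_0$ in the coordinates $(u_i,t_i)$, relatively compact in this chart. We call their $t_i$-segments *$i$-arcs*.

If $V_i$ is small, some $r_i$ components of $w$ are linearly independent on every $i$-arc of $\bar V_i$. Call this subvector $w^i$. By maximality of $r_i$ and analyticity, it spans all components of $w$ on each arc.

For small $\delta$ and $s$ near $s_0$, define
$$\Phi_s(\tau)=\exp(\tau_{2e}X_2)\exp(\tau_{2e-1}X_1)\cdots\exp(\tau_2X_2)\exp(\tau_1X_1)\,s,\qquad\tau\in(-\delta,\delta)^{2e}.$$
This map takes values in the plaque of $s$. Let $\kappa_s$ be the image of Lebesgue measure under $\Phi_s$. Restrict $\lambda$ to a neighborhood $V\subset V_1\cap V_2$ of $s_0$, so small that $\Phi_s$ is defined for $s$ near $\bar V$ and each $t_i$ varies by less than $\delta$ on $V$. Normalize $\lambda$ to be a probability.

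Krener (1974) proves the following. If vector fields and their brackets span the tangent spaces of an $e$-manifold, then from every point some composition of $e$ of their flows has rank $e$ at arbitrarily small times. So $\Phi_s$ has rank $e$ somewhere, and hence almost everywhere by analyticity.

Outside a set of $\tau$ of arbitrarily small measure, the maps $\Phi_{s'}$ are then submersions uniformly for $s'$ near $s$. By compactness of $\bar V$, on each plaque $O$ we obtain
$$\sup_{s\in\bar V\cap O}\kappa_s(A)\to0\qquad\text{as }\operatorname{vol}(A)\to0.\tag{6}$$

*Step 2: $\lambda$ has conditional densities on plaques.* Draw $s^0$ from $\lambda$. Obtain $s^1,\dots,s^{2e}$ by resampling from $\lambda$, conditionally on $u_1$ and $u_2$ alternately. Each $s^j$ has law $\lambda$. By (b), $s^{2e}=\Phi_{s^0}(\tau)$, where $\tau$ has a density given $s^0$. So the law of $s^{2e}$ given $s^0$ is absolutely continuous on the plaque of $s^0$. This proves the claim.

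*Step 3: one plaque.* Let $E\subset V\cap O$ be a Borel set of positive volume. We find a non-zero bounded $h$ on $E$ that satisfies (5) with volume in place of $\lambda$. On $V_i\cap O$, volume has the form $j_i\,dt_i\,dm_i(u_i)$, where $m_i$ is finite and $j_i$ is bounded away from $0$ and $\infty$.

First we prune $E$. Alternating between $i=1$ and $i=2$ indefinitely, delete all $i$-arcs that meet the current set in length less than $\theta$. Each arc is emptied at most once, so the total volume lost is $O(\theta)$. For small $\theta$, the limit set has positive volume, and every arc that meets it does so in length at least $\theta$. Call this set $E$ again.

For each $i$-arc $u$ that meets $E$, integrate over its intersection with $E$ and set
$$B_ih(u)=\int h\,w^ij_i\,dt_i,\qquad A_i(u)=\int w^i(w^i)^\top j_i\,dt_i.$$
The matrices $A_i(u)$ are uniformly positive definite. Otherwise, compactness would give an arc of $\bar V_i$ and a unit vector $v$ such that $|v\cdot w^i|^2$ has arbitrarily small integral over sets of length $\theta$. This is impossible, because $v\cdot w^i$ has finitely many zeros on the closed arc.

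So $C_i\phi=(w^i)^\top A_i(u_i)^{-1}\phi(u_i)$ defines a bounded right inverse of $B_i$ between the corresponding $L^\infty$ spaces. Let $\Pi_i=C_iB_i$. Extending $h$ by zero, we have
$$|\Pi_ih(s)|\le C\int_{-\delta}^{\delta}|h(\exp(\tau X_i)s)|\,d\tau.$$
Therefore $\mathcal T=(\Pi_1\Pi_2)^e$ has the form $\mathcal Th(s)=\int h\,dk_s$, with signed measures $|k_s|\le C'\kappa_s$.

Let $h_l$ be bounded and weak-$*$ null. Then $\mathcal Th_l\to0$ pointwise and boundedly, and (6) gives $\mathcal T^2h_l\to0$ uniformly. Bounded sequences in $L^\infty(E)$ have weak-$*$ convergent subsequences, so $\mathcal T^2$ is compact.

Let $\mathcal Bh=(B_1h,B_2h)$ and $\mathcal C(\phi_1,\phi_2)=C_1\phi_1+C_2\phi_2$. Then
$$\mathcal B\mathcal C=\mathrm{Id}+\mathcal R,\qquad\mathcal R=\begin{pmatrix}0&B_1C_2\\B_2C_1&0\end{pmatrix}.$$
For large $l$, each non-zero entry of $\mathcal R^l$ contains the factor $\mathcal T^2$, so $\mathcal R^l$ is compact. The range of $\mathcal B$ contains that of
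$$\mathcal B\mathcal C\sum_{j=0}^{l-1}(-\mathcal R)^j=\mathrm{Id}-(-\mathcal R)^l.$$
It therefore has finite codimension, and so it is closed.

If $\mathcal B$ were injective, we would have $\|h\|_\infty\le C\|\mathcal Bh\|_\infty$. But let $h$ be the indicator of the part of $E$ within distance $\varrho$ of a density point. Then $\|h\|_\infty=1$ and $\|\mathcal Bh\|_\infty=O(\varrho)$. So $\mathcal B$ has a non-zero kernel. Since $w^i$ spans $w$ on each arc, its elements have the required property.

*Step 4: all plaques.* Suppose that the lemma fails. By the Hahn–Banach theorem, the components of the functions $\phi(u_i)w$ span a dense subspace $\mathcal S$ of $L^1(\lambda)$. Approximate each member of a countable dense subset of $C(\bar V)$ by elements of $\mathcal S$, with summable errors. This shows that $\mathcal S$ is dense in $L^1(\lambda_O)$ for almost every plaque $O$, where $\lambda_O$ is the conditional measure.

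By Step 2, we can choose such a plaque with $\lambda_O=q\cdot\operatorname{vol}$. Apply Step 3 to $E=\{q>c\}$ with $c>0$ small. Then $h/q$ is a non-zero element of $L^\infty(\lambda_O)$ that annihilates $\mathcal S$, a contradiction. Q.E.D.

**Proof of Theorem 6.** Append $1$, $W$, $G$, $D_aW$ and $D_aG$ to $U$. Let $\hat\gamma$ be the law of $(z(a),\omega)$. Consider all probability measures $\pi$ on $\Gamma$ with state marginal $\mu$ such that
$$\int\phi(z)\,U(a,\omega)\,d(\pi-\hat\gamma)=0\qquad\text{for all }\phi\in C_c(\mathbb R^{2M}).$$
Both marginals are fixed and $U$ is dominated, so this non-empty convex set is weakly compact. Let $\pi$ be an extreme point. Under $\pi$, we have $z=z(a)\in\mathcal Z$ almost surely. By (4) and countable twist, the conditional law of $z$ given $\omega$ is almost surely atomic.

Suppose that it is not almost surely a point mass. By the Lusin–Novikov theorem, a Borel set with countable sections is a countable union of Borel graphs. So there are $\delta>0$, a set $E$ with $\mu(E)>0$, and Borel maps $z_1,z_2$ as in Lemma 14, such that $z_1(\omega)\ne z_2(\omega)$ and both have conditional probability at least $\delta$ for $\omega\in E$.

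Apply Lemmas 14 and 15 with $w=(U(a_1,\omega),U(a_2,\omega))$. Regard $h$ as a function on $E$, scaled so that $|h|\le\delta$. By (c) and (5), the two distinct measures
$$\pi\pm h(\omega)\,(\delta_{z_1(\omega)}-\delta_{z_2(\omega)})(dz)\,\mu|_E(d\omega)$$
satisfy all the constraints. This contradicts extremality.

Hence $a$ is a Borel function of $\omega$ under $\pi$. The law of $a$ and $E[U\mid a]$ are those of $\gamma$. The appended components give obedience, optimality and equality of the multipliers.

For density, let $U$ contain more and more of the functions $\cos(q\cdot\omega)$ and $\sin(q\cdot\omega)$, $q\in\mathbb Q^L$. The resulting policies form a tight sequence, and each of its limit points has the characteristic function of $\gamma$. Q.E.D.

**Proof of Corollary 7.** We show, for any $L$, that either countable twist holds with $\mathcal Z=\mathbb R^2$ or all designs have the same value. In the first case Theorem 6 applies when $L\ge2$. In the second, the policy $a_*$ is optimal.

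If $a_*$ is constant, there is only one design. Otherwise, by analyticity, $D_\omega G(a_*(\omega),\omega)\ne0$ for almost every $\omega$. Fix such a state, and suppose that $J(a,x,\omega)=(t,\xi)$ has uncountably many solutions. Since $(G,D_\omega G)\neq0$ for every $a$, the action determines $x$. Eliminating $x$, we get
$$G\,(D_\omega W-\xi)=(W-t)\,D_\omega G\tag{7}$$
for uncountably many $a$, and hence for all $a$.

Let $p_*(\omega)=W(a_*(\omega),\omega)$. Evaluating (7) at $a_*(\omega)$ gives $t=p_*(\omega)$. Differentiating in $a$ at that point gives $\xi=D_\omega W-D_aW\,D_\omega G/D_aG=Dp_*(\omega)$.

So if countable twist fails, (7) holds with $(t,\xi)=(p_*,Dp_*)$ for all $a$ and a non-null set of states. By analyticity it holds on $\mathbb R\times\Omega$. The quotient $(W-p_*)/G$ is analytic, since the numerator vanishes on the regular hypersurface $G=0$. By (7), its gradient in $\omega$ is zero. Thus $W=p_*(\omega)+x_*(a)G$ for some function $x_*$, and every design has value $\int p_*\,d\mu$. Q.E.D.

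## C Integer Dimension: Proof

**Proof of Theorem 8.** *Step 1: quadratic bounds.* Fix $a$ outside a $\nu$-null set, and let $z=z(a)$. For $z'=z+\Delta z\in Z\cap\mathcal Z$, put $\ell(z',\omega)=F(z,\omega)-F(z',\omega)$. By (1), $\ell\ge0$ for $\gamma_a$-almost every $\omega$. Obedience and the definition of $x(a)$ say that $E[D_zF\mid a]=0$. Hence
$$\int\ell\,d\gamma_a=-\tfrac12\Delta z^\top E[D_{zz}F\mid a]\,\Delta z+o(|\Delta z|^2).\tag{8}$$
We claim that, for $\gamma$-almost every $(a,\omega)$, there are $c,C>0$ such that
$$c|\Delta z|^2\le\ell(z',\omega)\le C|\Delta z|^2\qquad\text{for all }z'\in Z\cap\mathcal Z\text{ near }z.\tag{9}$$

From (8) and $\ell\ge0$ we get $\int|D_zF\,\Delta z|\,d\gamma_a=O(|\Delta z|^2)$. For $\gamma_a$-almost every $\omega$, the linear form $D_zF(z,\omega)$ vanishes on the kernel of the seminorm $v\mapsto\int|D_zF\,v|\,d\gamma_a$. It is therefore bounded by a multiple of that seminorm. This proves the upper bound.

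For the lower bound, take $N>|z|+1$ and let $\xi=D_\omega\ell(z',\omega)$. Since $p_N$ is twice differentiable at $\omega$, for all small $y$ we have
$$0\le p_N(\omega+y)-F(z',\omega+y)\le\ell+\xi\cdot y+C'|y|^2.$$
Minimizing over $y$ gives $|\xi|^2\le4C'\ell$ for $z'$ near $z$. The immersion hypothesis gives $\ell+|\xi|\ge c'|\Delta z|$, and (9) follows.

*Step 2: differentiable branches.* Immersions are countable-to-one. By (4), the law of $(z(a),\omega)$ is carried by countably many disjoint Borel graphs. Consider one of them, written $\omega\mapsto z(\omega)$, over a set $E$ of positive measure on which both its conditional probability and the prior density are positive. By exhaustion, it suffices to prove the representation on some subset of $E$ of positive measure. We pass to such subsets freely.

By Lusin's theorem, we may assume that $z$ is continuous and bounded on $E$. We may also assume that the upper bound in (9) holds with a uniform constant and a uniform neighborhood. By (4) and the immersion hypothesis, $z$ is pointwise Lipschitz on $E$. Such a map agrees with a $C^1$ map $\tilde z$ outside a set of arbitrarily small measure (Federer 1969, 3.1.16).

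At density points of the agreement set, the range of $D\tilde z$ is tangent to $\mathcal Z$. Differentiating (4) there gives
$$D_zF\,D\tilde z=0,\qquad A:=D_{\omega z}F\,D\tilde z=D^2p_N-D_{\omega\omega}F.$$
So $A$ is symmetric, and $\ker A=\ker D\tilde z$ by the immersion hypothesis.

We may assume that $E$ is compact, that these facts hold on $E$, and that $D\tilde z$ has constant rank $k$ on $E$. We may also assume that, for a projection $P$ onto $k$ coordinates, $u=P\tilde z$ is part of a $C^1$ product chart $(u,t)$ around $E$. On $E$, the $t$-directions span $\ker D\tilde z$.

*Step 3: $z$ depends only on $u$.* This is immediate if $k=L$. Otherwise it needs proof, since a map with zero derivative on a disconnected set need not be locally constant.

Let $\omega_0=(u_0,t_0)\in E$ be a density point of its slice $E_0=E\cap\{u=u_0\}$, and let $z_0=z(\omega_0)$. Let $\sigma(r)$ be the maximum of $|z-z_0|$ over $E_0\cap\{|t-t_0|\le r\}$, attained at the value $z_r$. Since $D_t\tilde z(\omega_0)=0$, we have $\sigma(r)=o(r)$.

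Suppose that $\sigma(r)>0$ for all $r>0$. Along a sequence $r\to0$, $(z_r-z_0)/\sigma(r)$ converges to a unit vector $v\in T_{z_0}\mathcal Z$ with $Pv=0$. Then
$$\frac{F(z_r,\cdot)-F(z_0,\cdot)}{\sigma(r)}\ \longrightarrow\ D_zF(z_0,\cdot)\,v\qquad\text{locally in }C^1.$$
On $E_0\cap\{|t-t_0|\le r\}$, both terms in the numerator are within $4C\sigma(r)^2$ of $F(z(\omega),\omega)$, by (9). So the quotient is $o(r)$ there. By density, the limit and its $t$-derivative vanish at $\omega_0$.

Thus $D_zF\,v=0$ and $D_{\omega z}F\,v\perp\ker A$. Since $A$ is symmetric, $D_{\omega z}F\,v=Ay$ for some $y$. The immersion hypothesis gives $v=D\tilde z\,y$. But $P$ is injective on the range of $D\tilde z$, so $v=0$, a contradiction.

Hence $z$ is locally constant along slices at almost every point of $E$. Pass to a subset on which the radius of constancy exceeds the diameter. There $z$ depends only on $u$. By Fubini's theorem, for a suitable $t_*$ we have $z=\tilde z(u,t_*)=:(\alpha,\chi)(u)$ on a compact subset of positive measure, again called $E$. The map $(\alpha,\chi)$ is an immersion, since $P\tilde z(u,t_*)=u$.

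*Step 4: conclusion.* At a density point of $u(E)$, each unit vector in the range of $D(\alpha,\chi)$ is a limit of normalized secants of $Z\cap\mathcal Z$. By (8), the lower bound in (9) and Fatou's lemma, $E[D_{zz}F\mid a]$ is negative definite on that range. This is (2). The left side of (2) vanishes when $\dot a=0$, so $D\alpha$ is injective. Hence $\alpha$ is locally an embedding, and $k\le M$.

Each piece has a density in the coordinates $(u,t)$. Its action law is therefore absolutely continuous on a $k$-manifold, and its posteriors are absolutely continuous on fibers of $u$. Action laws of pieces with different $k$ are mutually singular. Grouping the pieces by $k$ gives the last two claims. Q.E.D.

## D Examples: Proof

**Proof of Lemma 11.** For $1\le j<d$ and $\delta>0$, let $\mathcal O_{j,\delta}$ be the set of $T\in C(I)$ with the following property. There is a compact $I'\subset I$ of measure greater than $1-\delta$ such that, for $\xi,\xi'\in I'$ and $Q=P_\xi-P_{\xi'}$,
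$$Q^{(j-1)}(T(\xi))=0\quad\Longrightarrow\quad|Q^{(j)}(T(\xi))|<\delta.\tag{10}$$
Define $\mathcal O_{0,\delta}$ in the same way, using the implication $T(\xi)=T(\xi')\Rightarrow|\xi-\xi'|<\delta$. By compactness, all these sets are open.

Suppose that they are also dense. By Baire's theorem, some $T$ lies in every $\mathcal O_{j,2^{-l}}$. Let $I_0$ consist of the points that lie in all but finitely many of the associated sets $I'$. It has full measure, and $T$ is injective on it. For $\xi,\xi'\in I_0$, the equation $Q(T(\xi))=0$ forces each derivative of $Q$ in turn to vanish at $T(\xi)$. So $\xi=\xi'$, as required.

It remains to prove density. Any continuous function is close to one that takes distinct constant values on finitely many small disjoint closed cubes of nearly full total measure. This settles $j=0$. For $j\ge1$, it suffices to approximate each such constant $t_0$ by a continuous function satisfying (10) on a compact subset of $I$ with arbitrarily small complement. We then intersect these compact sets, use the appropriate function on each cube, and extend by Tietze's theorem.

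We use Nikodym's theorem (see Falconer 1986): there is a set $\mathcal N\subset\mathbb R^2$ of full measure such that each of its points lies on a line meeting $\mathcal N$ at that point only. Passing to a subset of full measure, we may assume that $\mathcal N$ is $\sigma$-compact and $1$-periodic in $y_1$. By Fubini's theorem, we may also assume that each $y\in\mathcal N$ has such a line of the form $\Delta y_1+\theta\,\Delta y_2=0$. The admissible pairs $(y,\theta)$ form a Borel set, so $\theta(y)$ can be chosen measurable and periodic.

Fix $N\ge\max_I|P_\xi^{(j)}(t_0)|$. By Lusin's theorem, $\theta$ is continuous on a closed periodic set $\mathcal N'\subset\mathcal N\cap\{|y_2|\le N\}$ that omits arbitrarily little of the strip per period. By compactness, there is $c>0$ such that
$$|\Delta y_1+\theta(y)\Delta y_2|\ge c\qquad\text{for }y,y'\in\mathcal N'\text{ with }|\Delta y_2|\ge\delta/2,$$
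where $\Delta y=y-y'$. For $0<w\le1$, set
$$y(\xi)=\big(P_\xi^{(j-1)}(t_0)/w,\ P_\xi^{(j)}(t_0)\big),\qquad I'=\{\xi\in I:y(\xi)\in\mathcal N'\},\qquad T(\xi)=t_0+w\,\theta(y(\xi)).$$
The pair $(P_\xi^{(j-1)}(t_0),P_\xi^{(j)}(t_0))$ has a bounded density with bounded support. So $I\setminus I'$ has arbitrarily small measure, uniformly in $w$. Finally,
$$Q^{(j-1)}(T(\xi))=w(\Delta y_1+\theta\Delta y_2)+O(w^2),\qquad Q^{(j)}(T(\xi))=\Delta y_2+O(w).$$
Hence (10) holds for small $w$, and $T\to t_0$ uniformly as $w\to0$. Q.E.D.
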